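# Sharp Bounds on the Trajectory Complexity of Approximate Pre-Opacity with Recurrent Visible Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different behaviors a system needs in order to hide its intention. We consider secrets that recur within bounded time and are visible in the output when they occur. For such secrets, exact pre-opacity forces positive entropy. Suppose instead that, for all large $K$, the system is $K$-step $\delta_K$-approximate pre-opaque, where $\delta_K\downarrow0$. We prove that the logarithm of the number of distinguishable output runs of length $n$ is at least of order $\sup_K\delta_K^{-1}\ln(1+n\delta_K/K)$. For every such sequence, a continuous planar control system with full state output attains this order, and so has zero entropy. When $\delta_K$ decays exponentially, a continuous self-map of a three-dimensional box attains it without inputs. Positive entropy is nevertheless forced if the system has a sufficiently precise finite pre-opacity preserving abstraction. It is also forced if the system is a fully observed $C^\infty$ self-map of a box and the decay is exponential.

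**Index Terms.** Opacity, Topological Entropy, Formal Abstractions

## I. Introduction

A patrolling robot cannot conceal its visits to a guarded site, but it may want nobody to know their times in advance. Pre-opacity, introduced by Yang and Yin [2] for discrete-event systems, expresses this requirement. Hou, Liu, Yin and Zamani [1] combined it with the approximate observations of [3] and verified it through finite abstractions. Their notion has two parameters, the precision $\delta$ of the intruder and the prediction horizon $K$. A chaotic system defeats every precision at a horizon of order $\ln(1/\delta)$. It is natural to ask whether chaos is necessary for this, and how much variety of behavior a given trade-off between $\delta$ and $K$ requires.

Entropy has been used to measure the leakage of a secret in probabilistic models [4] and to bound the size of abstractions [5]. In topological dynamics, the results of [6], [7] relate zero entropy to the determination of the future by the past. Kato [8] obtains positive entropy from repeated branching of expanding continua, and our lower bound also uses a branching argument. Burguet [9] shows that a $C^\infty$ map has positive entropy if it has a positive Lyapunov exponent on a set of positive volume. Subexponential orbit growth is surveyed in [10]. To our knowledge, the orbit growth required by pre-opacity has not been studied.

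**Our contribution.** We work with a secret that recurs within bounded time and is visible when it occurs (Assumption 1). For each nonincreasing sequence $\delta_K\to0$, we determine up to constant factors the least logarithmic complexity of a system that is $K$-step $\delta_K$-approximate pre-opaque for all large $K$ (Theorems 1 and 3). It is $n^{a/(1+a)}$ for $\delta_K=K^{-a}$, and $n/\ln n$ for exponential decay. The number of behaviors is always superpolynomial, but it never has to be exponential.

For exponential decay, we attain the optimum with a continuous map of a box (Theorem 4). This system has no inputs, no hidden states and zero topological entropy, yet its prediction horizon is as short as that of a chaotic map. We also show what such examples must lack. They have no fine finite abstraction in the sense of [1] (Theorem 2). Moreover, a fully observed $C^\infty$ map of a box with $\delta_K=\exp(-\lambda K)$ has entropy at least $\lambda$ (Theorem 5).

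## II. Preliminaries

### A. Notation

All norms on $\mathbb R^\nu$ are infinity norms, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. For $x,y>0$, put $G(x,y)=x\ln(1+y/x)$. This function is nondecreasing in both arguments and homogeneous of degree one, and $G(x,y)\le y$.

### B. System Model

We use the metric systems $S=(X,X_0,X_S,U,\to,Y,H)$ of [1], with secret set $X_S$ and output metric $\mathbf d$. We assume that $X_0\neq\emptyset$ and that every state has a successor. Runs start in $X_0$. A control system $x^+=f(x,u)$ is *fully observed* if $X_0=X$ and $H$ is the identity. It is *autonomous* if it has no inputs.

Let $N(n,\varepsilon)$ be the supremum of the sizes of families of runs $x_0\cdots x_n$ in which any two members have outputs more than $\varepsilon$ apart at some time. The *entropy* of $S$ is
$$\operatorname{ent}(S)=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\ \frac1n\ln N(n,\varepsilon).$$
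For a fully observed continuous self-map of a compact set, this is the topological entropy.

### C. Approximate Pre-Opacity

**Definition 1** ([1]). System $S$ is *$K$-step $\delta$-approximate pre-opaque* if, for each run $x_0\cdots x_n$ and each $t\ge K$, some run $x'_0\cdots x'_{n+t}$ satisfies $\mathbf d(H(x_i),H(x'_i))\le\delta$ for $i\le n$ and $x'_{n+t}\notin X_S$. We call the second run a *witness*.

**Definition 2.** A *profile* is a nonincreasing sequence $\Delta=(\delta_K)_{K\ge1}$ in $(0,1]$ that tends to zero. System $S$ *has profile* $\Delta$ if it is $K$-step $\delta_K$-approximate pre-opaque for all sufficiently large $K$.

Thus $S$ has some profile exactly when every positive precision is defeated at some horizon.

**Assumption 1** (Recurrent visible secret). There are $c>0$ and $L\ge1$ such that any $L$ consecutive states of a run include an *exposed* state, meaning one whose output is at distance at least $c$ from the output of every non-secret state.

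Both parts of the assumption matter. A system with constant output can be pre-opaque with $N=1$. The fully observed map $x^+=\min\{2x,1\}$ on $[0,1]$, whose secret $[0,1/2]$ does not recur, has profile $2^{-K}$ and $N(n,\varepsilon)=O(n)$.

## III. A Lower Bound on Trajectory Complexity

A witness is itself a run, so it has witnesses of its own. Each such step may disturb the whole past by $\delta$, which limits how often the step can be repeated. Write $B(j,m)=\sum_{i=0}^m\binom ji$.

**Lemma 1.** *Let $S$ satisfy Assumption 1 and be $K$-step $\delta$-approximate pre-opaque. If $m\in\mathbb N$ and $2m\delta<c-\varepsilon$, then*
$$N(n,\varepsilon)\ge B\big(\lfloor n/(K+L)\rfloor,m\big).$$

*Proof.* Distances between runs refer to their outputs. We prove the following by induction on $j$, for all $m$. Given an infinite run $\xi$ and a time $a$, there are $B(j,m)$ infinite runs such that:

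1. each is within $m\delta$ of $\xi$ on $[0,a]$;
2. any two are at least $c-2m\delta$ apart at some time in $[0,a+j(K+L)]$.

If $j=0$ or $m=0$, take $\xi$ alone. Otherwise put $a'=a+K+L$, and choose $t\in(a+K,a']$ at which $\xi$ is exposed. Pre-opacity gives an infinite run $\xi'$ that is within $\delta$ of $\xi$ on $[0,a]$ and is non-secret at time $t$.

Apply the induction hypothesis to $(\xi,a',j-1,m)$ and to $(\xi',a',j-1,m-1)$. Both families satisfy 1). At time $t$, members of different families are at least $c-(2m-1)\delta$ apart, so the union satisfies 2). Its size is $B(j-1,m)+B(j-1,m-1)=B(j,m)$. Taking $a=0$ proves the lemma. ∎

For $\delta=0$ we may take $m=j$, so exact pre-opacity implies $\operatorname{ent}(S)\ge(\ln2)/(K+L)$. For a profile $\Delta$, the relevant quantity is
$$\Phi_\Delta(n)=\sup_{K\ge1}G\Big(\frac1{\delta_K},\frac nK\Big)=\sup_{K\ge1}\frac1{\delta_K}\ln\Big(1+\frac{n\delta_K}K\Big).$$

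**Theorem 1.** *Let $S$ satisfy Assumption 1 and have profile $\Delta$. For each $0<\varepsilon<c$ there is $\gamma>0$ such that $\ln N(n,\varepsilon)\ge\gamma\,\Phi_\Delta(n)$ for all large $n$.*

*Proof.* We first note that $2\ln B(j,m)\ge G(m,j)$ for $j,m\ge1$. If $m\ge j$, this follows from $B(j,m)=2^j$ and $G(m,j)\le j$. If $m<j$, then $B(j,m)$ is at least both $2^m$ and $(j/m)^m$, so $B(j,m)^2\ge(1+j/m)^m$.

Let $\kappa=(c-\varepsilon)/3$. Choose $K_0\ge L$ such that, for all $K\ge K_0$, we have $\delta_K\le\kappa$ and $S$ is $K$-step $\delta_K$-approximate pre-opaque. Let $n\ge2K_0$. For $K_0\le K\le n/2$, apply Lemma 1 with $m=\lfloor\kappa/\delta_K\rfloor\ge\kappa/(2\delta_K)$. Since $\lfloor n/(K+L)\rfloor\ge n/(4K)$, we obtain
$$\ln N(n,\varepsilon)\ge\tfrac12\min\{\kappa/2,1/4\}\;G(1/\delta_K,n/K).$$
Each term of $\Phi_\Delta(n)$ with $K<K_0$ is at most $K_0$ times the term with $K=K_0$. Each term with $K>n/2$ is less than $2$, while $N(n,\varepsilon)\ge2$. The theorem follows. ∎

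For every profile,
$$\Phi_\Delta(n)/\ln n\to\infty\qquad\text{and}\qquad\Phi_\Delta(n)/n\to0.\tag{1}$$
Indeed, the $K$-th term is asymptotic to $\delta_K^{-1}\ln n$, and all later terms are at most $n/K$.

For $\delta_K=K^{-a}$, the substitution $K=\theta n^{1/(1+a)}$ gives $\Phi_\Delta(n)=\Theta(n^{a/(1+a)})$. For $\delta_K=\exp(-\lambda K)$ we get $\Phi_\Delta(n)=\Theta(n/\ln n)$. Here the lower estimate comes from $K=\lfloor\lambda^{-1}\ln n\rfloor$, and the upper estimate from splitting the supremum at half this value.

## IV. Systems with Finite Abstractions

We write $S\preceq_A^\varepsilon S_b$ for the pre-opacity preserving simulation relation of [1, Definition 4]. We need only one consequence of its conditions 1), 2), 3a) and 3b): each run of either system is matched by a run of the other, with outputs within $\varepsilon$ at all times.

**Theorem 2.** *Let $S$ satisfy Assumption 1, and let $S\preceq_A^\varepsilon S_b$, where $0<\varepsilon<c/4$ and $S_b$ has $q<\infty$ states. If $\operatorname{ent}(S)=0$ and $S$ is $K$-step $\delta$-approximate pre-opaque for some $K$, then*
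$$2q\delta\ge c-4\varepsilon.$$
*In particular, if $S$ has a profile, then $\operatorname{ent}(S)>0$.*

*Proof.* Discard the unreachable states of $S_b$. Consider two walks in one strongly connected component that have the same length, first state and last state. Suppose that their outputs differ by more than $2\varepsilon$ somewhere. A common return path closes them into two loops of equal length. Concatenating $k$ of these loops after a fixed initial segment gives $2^k$ runs of length $O(k)$. Their matches in $S$ are pairwise separated by a fixed positive amount, contrary to $\operatorname{ent}(S)=0$. Hence any two such walks are $2\varepsilon$-close.

A run of $S_b$ changes component at most $q-1$ times. Its outputs are therefore determined to within $2\varepsilon$ by the times of these changes and its first and last states in each component. There are $O(n^{q-1})$ choices of these data, so $N(n,4\varepsilon)=O(n^{q-1})$ for $S$.

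If $2q\delta<c-4\varepsilon$, then Lemma 1 with $m=q$ gives $N(n,4\varepsilon)=\Omega(n^q)$, a contradiction. The last statement follows by letting $\delta\to0$. ∎

The theorem covers every incrementally stable system satisfying Assumption 1 for which the conditions of [1, Theorem 3] can be met with some $\varepsilon<c/4$. One abstraction at one precision is enough.

## V. Pre-Opaque Control Systems with Zero Entropy

We now show that Theorem 1 is sharp, first with inputs and then without them.

### A. Planar Control Systems

Our system is an oscillator that burns fuel to change its phase and cannot refuel. Given a profile $\Delta$, define
$$\varphi(e)=2\sup_{K\ge4}\min\{1/K,\ e/\delta_K\},\qquad e\ge0.$$
The finite maxima converge uniformly, so $\varphi$ is continuous. It is nondecreasing, with $\varphi(0)=0$ and $\varphi\le1/2$, and
$$\varphi(\theta e)\ge\theta\varphi(e)\quad(0\le\theta\le1),\qquad\varphi(\delta_K/K)\ge2/K\quad(K\ge4).\tag{2}$$

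Let $\Sigma_\Delta$ be the fully observed system
$$b^+=(1-u_1)b,\qquad w^+=\operatorname{sat}\big(-w+u_2\,\varphi(u_1b)\big),$$
with $X=U=[0,1]\times[-1,1]$ and $X_S=[0,1]\times[-1/2,1]$.

Put $a_t=(-1)^tw_t$ and $e_t=b_t-b_{t+1}$. A sequence in $X$ is a run if and only if
$$e_t\ge0\quad\text{and}\quad|a_{t+1}-a_t|\le\varphi(e_t)\qquad\text{for all }t.\tag{3}$$

We count runs with the following lemma. Its proof uses the adaptive dyadic partitions of Birman and Solomjak [11].

**Lemma 2.** *Let $M,n\ge1$, $0<\varepsilon\le1$, and $\Lambda(s)=s\ln(1+ns/M)$. Consider the sequences $y_0,\dots,y_n$ in $[-1,1]^2$ whose steps $s_t=\|y_{t+1}-y_t\|$ satisfy $\sum_t\Lambda(s_t)\le17M$. They can be divided into at most $\exp(C_\varepsilon M)$ classes of uniform diameter less than $\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/4$. Add zero steps until the number of steps is a power of two, $n'<2n$. Call a dyadic block of step indices *heavy* if the sum of its steps exceeds $\eta$.

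At most $4M$ blocks have length greater than $n/M$. In a heavy block of length $\ell\le n/M$, the steps with $s_t\ge\eta/(2\ell)$ sum to more than $\eta/2$. A nonzero step can be counted in this way only for powers of two $\ell\in[\eta/(2s_t),\,n/M]$. The number of such $\ell$ is at most
$$\log_2\Big(1+\frac{4ns_t}{\eta M}\Big)\le\frac4\eta\log_2\Big(1+\frac{ns_t}M\Big).$$
Hence the number of heavy blocks is at most
$$4M+\frac8{\eta^2\ln2}\sum_t\Lambda(s_t)=O_\varepsilon(M).$$

Starting from the whole block, repeatedly bisect every heavy block that is not a singleton. Record the resulting binary tree. Also record the cell of an $\eta$-grid that contains $y_t$, for the first index $t$ of each leaf and for $t=n'$. The tree has $O_\varepsilon(M)$ nodes, so there are $\exp(O_\varepsilon(M))$ records. Every leaf is a singleton or is not heavy. Thus two sequences with the same record are within $3\eta$ at all times. ∎

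**Theorem 3.** *For every profile $\Delta$, the system $\Sigma_\Delta$ satisfies Assumption 1 with $c=1/4$ and $L=2$, and is $K$-step $\delta_K$-approximate pre-opaque for all $K\ge4$. For each $\varepsilon>0$,*
$$\ln N(n,\varepsilon)=O(\Phi_\Delta(n)).$$
*In particular, $\operatorname{ent}(\Sigma_\Delta)=0$.*

*Proof.* By (3), $w_t+w_{t+1}\ge-1/2$. One of any two consecutive states therefore has $w\ge-1/4$ and is exposed.

Next, fix $K\ge4$, a run up to time $n$, and $t\ge K$. For $i\le n$, set
$$b'_i=\delta_K+(1-\delta_K)b_i,\qquad w'_i=(1-\delta_K)w_i.$$
By (2) and (3), this is a run. It is within $\delta_K$ of the given one, and $b'_n\ge\delta_K$. Now spend $\delta_K/K$ at each of the next $K$ steps. Each step can move $a'$ by $2/K$, so we can bring $a'$ to $-(-1)^{n+t}$ and hold it there. Then $w'_{n+t}=-1$, which is non-secret.

It remains to count runs. Let $n\ge2$ and $M=\Phi_\Delta(n)$, so that $M\ge G(1,n)=\ln(1+n)\ge1$. We claim that, for all $K$ and $e\ge0$,
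$$\Lambda(s)\le M(e+3/n),\qquad\text{where }s=\min\{1/K,\ e/\delta_K\}.\tag{4}$$
Put $x=n/(KM)$ and $y=M\delta_K$. Then $ns/M\le x$, and the definition of $\Phi_\Delta$ gives $y\ge\ln(1+xy)$.

- If $x\le2$, then $\Lambda(s)\le(2M/n)\ln3\le3M/n$.
- If $x>2$, then $y>1$, because $\ln(1+2y)>y$ on $(0,1]$. Hence $y\ge\ln(1+x)$, and $\Lambda(s)\le sy\le eM$.

This proves (4). Since $\Lambda$ is continuous and increasing, and $\Lambda(2s)\le4\Lambda(s)$, we get $\Lambda(\varphi(e))\le4M(e+3/n)$. Also $\Lambda(e)\le e\ln(1+n)\le eM$ for $e\le1$.

The steps of the sequence $(b_t,a_t)$ satisfy $s_t\le\max\{e_t,\varphi(e_t)\}$, and $\sum_te_t\le1$. Thus $\sum_t\Lambda(s_t)\le17M$. Passing from $w_t$ to $a_t$ preserves distances at each time, so Lemma 2 gives the bound. The entropy is zero by (1). ∎

A run with an empty tank is periodic. It remains pre-opaque because an intruder of finite precision can never rule out a little remaining fuel.

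### B. Autonomous Systems

To remove the inputs, we store them in the digits of an additional coordinate. Reading these digits is a chaotic process, but we scale the coordinate by the remaining fuel, so the process is seldom visible.

Write $z\in[-1,1]$ as $2\sum_{j\ge1}\alpha_j3^{-j}$ with $\alpha_j\in\{-1,0,1\}$. In these digits, Peano's curve [12] is a continuous map $(V,T):[-1,1]\to[-1,1]^2$ with the following description. The $j$-th digit of $V(z)$ is $\pm\alpha_{2j-1}$, the $j$-th digit of $T(z)$ is $\pm\alpha_{2j}$, and each sign depends only on earlier digits of $z$.

The rule is therefore a bijection from digit sequences to pairs of digit sequences. The first $2i$ digits of $z$ correspond to the first $i$ digits of both coordinates. In particular, $V(0)=T(0)=0$.

**Lemma 3.**

1. *For any $v'_0,\dots,v'_E\in[-1,1]$, there is $z'$ with $V(T^tz')=v'_t$ for $t\le E$.*
2. *Suppose also that $v'_t=V(T^tz)$ for all $t<\tau+k$, where $k\ge1$ and $\tau+k\le E+1$. Then $z'$ can be chosen with $|T^tz'-T^tz|\le2\cdot3^{-2^{k-1}}$ for $t\le\tau$.*
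3. *For each $\eta>0$, there are $J$ and $\gamma>0$ such that $|z|\ge\eta$ implies $|V(T^jz)|\ge\gamma$ for some $j\le J$.*

*Proof.* For 1), start from $z'_{E+1}=0$. Use the inverse digit rule to define $z'_t$ backwards by $(V,T)(z'_t)=(v'_t,z'_{t+1})$, and take $z'=z'_0$.

For 2), fix an expansion of $z$, and use the expansions that it induces for $v'_t$, $t<\tau+k$. At $t=\tau+k-1$, the points $z'_t$ and $T^tz$ share their first digit. Each backward step doubles the number of shared digits. Points that share $i$ digits are within $2\cdot3^{-i}$.

For 3), a nonzero $z$ has a nonzero digit at some position $2^j(2i-1)$. Then $V(T^jz)$ has a nonzero digit. Zero has only the all-zero expansion, so $V(T^jz)\ne0$. Compactness of $\{|z|\ge\eta\}$ gives $J$ and $\gamma$. ∎

Fix $\lambda>0$, and let $\varphi$ be the function associated with the profile $\tilde\Delta$ given by $\tilde\delta_k=\exp(-(4\lambda+1)k)$. For $(p,q,w)\in[0,1]^2\times[-1,1]$, put $b=\max\{p,q\}$ and $z=(p-q)/b$, with $z=0$ when $b=0$. The inverse formulas are
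$$p=b(1+\min\{z,0\}),\qquad q=b(1-\max\{z,0\}).\tag{5}$$
With $v=V(z)$ and $e=b|v|/2$, define a map $F_\lambda$ of this box by
$$b^+=b-e,\qquad z^+=T(z),\qquad w^+=\operatorname{sat}\big(-w+\operatorname{sgn}(v)\varphi(e)\big).$$
The map is continuous where $b>0$, because $\varphi(0)=0$. It is continuous at $b=0$ because $p^+,q^+\le b$ and $\varphi(e)\le\varphi(b)$. The secret set is $[0,1]^2\times[-1/2,1]$.

**Theorem 4.** *For each $\lambda>0$, the fully observed continuous map $F_\lambda$ satisfies Assumption 1 with $c=1/4$ and $L=2$, and has profile $\exp(-\lambda K)$. For each $0<\varepsilon<1/4$,*
$$\ln N(n,\varepsilon)=\Theta(n/\ln n).$$
*In particular, its topological entropy is zero.*

*Proof.* Along an orbit, $(b_t,w_t)$ is a run of $\Sigma_{\tilde\Delta}$. This gives Assumption 1. Note also that $b_{t+1}\ge b_t/2$.

*Pre-opacity.* Put $k=\lfloor K/2\rfloor$, $\rho=\exp(-\lambda K)/2$ and $\beta=\rho^22^{-k-1}$. For large $K$,
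$$k\ge4,\qquad2\cdot3^{-2^{k-1}}\le\rho,\qquad\tilde\delta_k\le\beta/2.$$
Fix an infinite orbit, a time $n$, and $t\ge K$. By Lemma 3, we may design the witness by choosing $b'_0$, $w'_0$ and the values $v'_i$. The intermediate value theorem gives the following fact.

(∗) If $b'>0$ and $0\le e\le b'/2$, then a suitable $v'$ moves $a'$ to any prescribed point of $[-1,1]$ within $\varphi(e)$ of it, while spending at most $e$.

We first arrange that $b'_{n+k}\ge\beta$, with the witness within $2\rho$ of the orbit on $[0,n]$.

Suppose that $b_0\le\rho$. Start from $b'_0=b_0+\rho$ and $w'_0=w_0$. By (∗), we can keep $a'_i=a_i$ and $b'_i\ge b_i+\rho$ up to time $n+k$. The coordinates $p,q,p',q'$ all stay in $[0,2\rho]$, so both requirements hold.

Suppose that $b_0>\rho$. Let $\tau$ be the first time in $[0,n]$ with $b_\tau\le\rho$, or let $\tau=n$ if there is none. Put $\tau_1=\tau+k$. Then $b_\tau\ge\rho/2$ and $b_{\tau_1}\ge\rho2^{-k-1}$. Keep the same $b_0$ and $w_0$, and the same $v_i$ for $i<\tau_1$. For $\tau_1\le i\le n+k$, follow
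$$a'_i=(1-\rho)a_i+\rho a_{\tau_1}.$$
By (2), step $i$ has size at most $\varphi((1-\rho)e_i)$. Induction with (∗) shows that these steps are feasible and that
$$b'_i\ge(1-\rho)b_i+\rho b_{\tau_1}\ge\beta.$$
We select $z'_0$ by Lemma 3, part 2), once all the $v'_i$ have been chosen. For $i\le\tau$, the coordinates $b$ and $w$ agree and $|z'_i-z_i|\le\rho$, so the states are within $\rho$ by (5). For $\tau<i\le n$, we have $b_i,b'_i\le\rho$ and $|w'_i-w_i|\le2\rho$. Again both requirements hold.

In either case, use the next $k$ steps to bring $a'$ to $-(-1)^{n+t}$, spending at most $\tilde\delta_k/k\le\beta/4$ per step. This is possible by (2) and (∗), since the fuel stays at least $\beta/2$. The maneuver ends at time $n+2k\le n+t$. Afterwards take $v'=0$. Then $w'_{n+t}=-1$, as required.

*Complexity.* The lower bound follows from Theorem 1. For the upper bound, let $\eta=\varepsilon/4$, and call a time $i$ *exceptional* if $b_i|z_i|>\eta$. At such a time, both $b_i$ and $|z_i|$ exceed $\eta$. Lemma 3, part 3), then gives $j\le J$ with $e_{i+j}\ge\eta\gamma2^{-J-1}$. The total fuel is at most one, so an orbit has at most $R$ exceptional times, with $R$ depending only on $\varepsilon$.

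Group the orbits by their exceptional times in $[0,n]$ and by the $\eta$-grid cells of $(p,q)$ at those times. There are $O(n^R)$ groups. At all other times, $p$ and $q$ are within $\eta$ of $b$ by (5). So two orbits in one group are $\varepsilon$-close whenever their $(b,w)$-parts are $\varepsilon/2$-close. Theorem 3 for $\tilde\Delta$ now gives $\ln N(n,\varepsilon)=O(\ln n+n/\ln n)$. ∎

## VI. Smooth Autonomous Systems

The map in Theorem 4 cannot be made $C^\infty$. To prove this we use Yomdin's method. Let $Q=(0,1)^\nu$, and let $\|g\|_r$ denote the largest supremum norm of the derivatives of $g$ of orders $1,\dots,r$.

**Lemma 4** (Yomdin [13], Gromov [14]). *For all $r,\nu,k\ge1$ there is a constant $C$ with the following property. If $g:Q\to\mathbb R^k$ is $C^r$ and $\|g\|_r\le A$ with $A\ge1$, then $\{y\in Q:\|g(y)\|\le1\}$ is covered by the images of at most $CA^{\nu/r}$ maps $\psi:Q\to Q$ of class $C^r$ satisfying $\|\psi\|_r\le1$ and $\|g\circ\psi\|_r\le1$.*

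**Theorem 5.** *Let $f$ be a fully observed $C^\infty$ self-map of a box $X\subset\mathbb R^\nu$. If it satisfies Assumption 1 and has profile $\exp(-\lambda K)$, then $\operatorname{ent}(f)\ge\lambda$.*

*Proof.* Extend $f$ to $\mathbb R^\nu$ with bounded derivatives and Lipschitz constant $\ell\ge1$. Fix integers $r\ge3$ and $P\ge1$, and a box $X'$ in the interior of $X$. Choose $\varepsilon\in(0,1)$ smaller than the distance from $X'$ to the boundary of $X$, and so small that $F(y)=\varepsilon^{-1}f^P(\varepsilon y)$ satisfies $\|F\|_r\le\ell^P$.

We first iterate Lemma 4 in the standard way (compare [15]). For any $x$, the set
$$\{y:\|F^iy-F^ix\|\le1\text{ for }0\le i\le j\}$$
is covered by at most $3^\nu(C_0\ell^{P\nu/r})^j$ charts $\sigma:Q\to\mathbb R^\nu$ such that
$$\|\sigma\|_r\le1,\qquad\|F^j\sigma\|_r\le1,\qquad\|F^i\sigma\|_1\le1\quad(i<j),$$
where $C_0$ depends only on $r$ and $\nu$. For $j=0$, use translates of $Q$. For the induction step, let $y_*$ be the center of $Q$ and apply Lemma 4 to
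$$g=\big(\sigma-\sigma(y_*),\ F^{j+1}\sigma-F^{j+1}x\big).$$
The chain rule bounds $\|g\|_r$ by $\ell^P$ times a constant depending on $r$ and $\nu$. The earlier first-order bounds persist because $\|\psi\|_1\le1$.

Take $j=\lceil(K+L)/P\rceil$ and return to the original scale. Apply the covering along each orbit in a maximal $\varepsilon$-separated family of length $jP$, and retain the charts that meet $X'$. We obtain at most
$$\exp\big((\operatorname{ent}(f)+\eta+o(1))K\big),\qquad\eta=P^{-1}\ln C_0+(\nu/r)\ln\ell,$$
charts that cover $X'$. Their images lie in $X$, and they satisfy $\|\sigma\|_r\le1$ and $\|f^i\sigma\|_1\le\ell^P$ for $i\le K+L$. By comparing volumes, one of them has
$$A:=\sup_Q|\det D\sigma|\ge\exp\big(-(\operatorname{ent}(f)+\eta+o(1))K\big).$$

From now on, constants are independent of $K$. Put $\theta=1/(r-1)$. The function $\det D\sigma$ and its derivatives up to order $r-1$ are bounded by a constant. The Landau–Kolmogorov interpolation inequality therefore bounds its gradient by $O(A^{1-\theta})$. For a small constant $c_1$, there is then a ball $W\subset Q$, with center $y_0$ and radius $c_1A^\theta$, on which $|\det D\sigma|\ge A/2$. We take $c_1$ small enough that also $\ell^Pc_1A^\theta<c$.

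On $W$ we have $\|(D\sigma)^{-1}\|=O(1/A)$. Lifting line segments through $\sigma$ shows that $\sigma(W)$ contains a ball of radius $c_2A^{1+\theta}$ about $x_0=\sigma(y_0)$, for a constant $c_2>0$. Every orbit that starts in this ball stays at distance less than $c$ from the orbit of $x_0$ up to time $K+L$.

The orbit of $x_0$ is exposed at some time $t\in(K,K+L]$. Its witness for $n=0$ and this $t$ must therefore start outside the ball. Hence $\exp(-\lambda K)\ge c_2A^{1+\theta}$ for all large $K$, which gives
$$\lambda\le(1+\theta)(\operatorname{ent}(f)+\eta).$$
Let $P\to\infty$ and then $r\to\infty$. ∎

## VII. Example

Consider the fully observed map $x^+=1-2x^2$ on $[-1,1]$, with secret set $[-1,-0.1]\cup[0.1,1]$. If $|x|<0.2$, then $x^+>0.9$. So Assumption 1 holds with $c=0.1$ and $L=2$.

The substitution $x=-\cos\pi\theta$ turns the map into the tent map, whose entropy is $\ln2$. To build a witness, prescribe $\theta'_{n+t}=1/2$ and pull this value back along the inverse branches used by the given orbit. The witness ends at the non-secret state $0$, and it is within $\pi2^{-K-1}$ of the orbit up to time $n$. Thus the map has profile $\exp(-\lambda K)$ for every $\lambda<\ln2$, and the bound in Theorem 5 is sharp.

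By Theorem 4, the map $F_{\ln2}$ has profile $2^{-K}$, so it offers at least the same guarantee. Yet it has only $\exp(\Theta(n/\ln n))$ distinguishable orbits at each resolution below $1/4$. By Theorem 2, it has no finite pre-opacity preserving abstraction of precision below $1/16$.

## VIII. Conclusion

For recurrent visible secrets, the least logarithmic complexity compatible with a pre-opacity profile $\Delta$ has order $\Phi_\Delta(n)$. Hiding an intention from every intruder of finite precision therefore requires superpolynomially many behaviors, but does not require positive entropy. Positive entropy is necessary for systems with a sufficiently precise finite abstraction, and for fully observed $C^\infty$ maps of a box with an exponential profile. Our constructions are only shown to be continuous. We leave open whether Lipschitz systems can attain the optimal order for exponential profiles, and whether Theorem 4 holds in dimension two.
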